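# The Price of Stability in Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the satisficing bandit problem, the learner only needs to play arms whose mean exceeds a known threshold, and time-independent regret is possible. Rouyer, Ortner and Auer (2024) prove a lower bound for *stable* algorithms, which play arms with equal means equally often in expectation, and regard this requirement as mild. How much does it cost? We study this question for $K$ arms with 1-sub-Gaussian rewards and means in $[0,1]$.

Exact stability rules out learning: every arm is played $T/K$ times in expectation. If the expected frequencies of tied arms may differ by a small $\varepsilon$, the regret must reach order $\sqrt{\log(1/\varepsilon)}$ on every problem with a single sufficient arm and variance proxies at most $1/2$. Conversely, any algorithm can be modified so that the imbalance between tied arms, summed over all rounds, is at most $\varepsilon$. This costs an additive $\sqrt{\log(2/\varepsilon)}$, a gap-dependent term free of $\varepsilon$ and $T$, and factors polynomial in $K$. We obtain time-independent satisficing regret whose dependence on $\varepsilon$ is optimal on these problems for every fixed $K$.

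## 1 Introduction

A bandit learner often needs an acceptable arm more than it needs the best one. Satisficing bandits model this with a known threshold $S$. If some arm has its mean above $S$, the regret caused by the arms below $S$ can be bounded independently of the horizon (Michel et al., 2023).

Rouyer et al. (2024) studied how this regret depends on the gaps. Let $\Delta_i$ be the gap of arm $i$ to the best arm, $\widetilde\Delta_i$ its gap to $S$, and $\Delta_*$ the margin of the best arm over $S$. They introduced a refined satisficing regret and, for two arms, bounded it with a leading term of order $\log(1/\Delta_*)/\Delta_2$. For $K$ arms they proved the lower bound $\sum_i\widetilde\Delta_i/\Delta_i^2$ on the satisficing regret of *stable* algorithms. These play any two arms with the same mean equally often in expectation.

Stability is a natural requirement in its own right. Two service providers with the same average quality should receive the same amount of work, even if one is more erratic. The issue is acute in satisficing, because an algorithm with bounded regret must sometimes abandon an arm forever, and a bias in that decision persists.

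Our first contribution shows how far the lower bound for stable algorithms can be raised. Over the sub-Gaussian class, it can be raised to $\frac TK\sum_i\widetilde\Delta_i$, so no stable satisficing algorithm exists. The substantial question is therefore what approximate stability costs. We prove that a tolerance $\varepsilon$ forces regret $\Omega(\sqrt{\log(1/\varepsilon)})$ on every problem with a single sufficient arm and variance proxies at most $1/2$. This includes problems with deterministic rewards, so the bound does not come from the difficulty of distinguishing the arms.

Then we show that this rate is attained for every fixed $K$, even when $\varepsilon$ bounds the total imbalance over an infinite horizon. With a single sufficient arm, our algorithm has refined satisficing regret at most
$$\operatorname{poly}(K)\cdot\Big(\sqrt{\log(2/\varepsilon)}+\sum_{i:\Delta_i>0}\frac{\log(2/\Delta_*)}{\Delta_i}\Big).$$
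Thus the price of stability is *added* to the price of unbalanced gaps and does not depend on the gaps. By comparison, separating two arms at confidence $1-\varepsilon$ costs regret of order $\log(1/\varepsilon)/\Delta_i$. The upper and lower bounds in $\varepsilon$ also hold for the standard pseudo-regret.

### 1.1 Related Literature

Bounded regret with a known optimal mean or threshold was studied by Bubeck et al. (2013), Garivier et al. (2019), Michel et al. (2023) and Feng et al. (2025). A later version of Rouyer et al. (2024) appeared at ICML 2026. Our numbered references are to the workshop version.

The tendency of adaptive learners to avoid risky arms is known as the hot stove effect (Denrell & March, 2001). Haupt & Narayanan (2024) prove it for the epsilon-greedy algorithm and give corrections that treat tied arms equally in the limit. Kalvit & Zeevi (2021) show that UCB asymptotically splits its plays evenly among tied optimal arms. These guarantees are asymptotic and rely on unending exploration.

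For bounded rewards, rounding to Bernoulli variables (Agrawal & Goyal, 2012) makes any symmetric algorithm stable. Clipping sub-Gaussian rewards before rounding inflates the variance by a factor of order $\log(1/\varepsilon)$. Joseph et al. (2016) require, with high probability, that no arm is favoured over one at least as good. Their chaining of undistinguished arms underlies our use of connected components. The instability studied by Chen & Lu (2026) is a different notion, the variability of the play counts.

Our result on exact stability adapts a theorem of Hoeffding (1977): under a constraint on the mean alone, there is no nontrivial bounded symmetric unbiased estimator of zero. Our main results are the matching quantitative bounds, for which we know of no precedent. The lower bound uses the three-lines theorem, as Polyanskiy et al. (2017) do for population recovery. The algorithm uses mixtures of betting martingales (Robbins, 1970; Waudby-Smith & Ramdas, 2024), inverse binomial sampling (Haldane, 1945) and multilinear extensions (Owen, 1972).

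## 2 Problem Setting and Notation

A distribution with mean $\mu$ has *variance proxy* $\sigma^2$ if $\mathbb E e^{s(X-\mu)}\le e^{\sigma^2s^2/2}$ for all real $s$. For example, rewards in $[0,1]$ have proxy $1/4$. Let $\mathcal G$ be the class of distributions with proxy $1$ and mean in $[0,1]$. A problem is a vector $\nu\in\mathcal G^K$, $K\ge2$, with means $\mu_1,\dots,\mu_K$ and largest mean $\mu^*$.

An algorithm is a randomized measurable rule defined on all histories of real rewards. It plays arm $i(t)$ in round $t$, and $N_i(t)$ counts the plays of arm $i$ up to round $t$.

Given $S\in(0,1)$, put $\Delta_i=\mu^*-\mu_i$, $\widetilde\Delta_i=(S-\mu_i)_+$ and $\Delta_*=\mu^*-S$. An arm is *sufficient* if $\mu_i>S$ and *insufficient* if $\mu_i<S$. A problem is *realizable* if it has a sufficient arm, and $\bar\mu$ then denotes the smallest sufficient mean. It has a *single sufficient arm* if one arm is sufficient and all others are insufficient.

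For a benchmark $b\in[0,1]$, define
$$R_T^b=\sum_i(b-\mu_i)_+\,\mathbb E[N_i(T)].$$
The choice $b=\mu^*$ gives the pseudo-regret $R_T$, and $b=S$ gives the satisficing regret $R_T^S$. If no mean equals $S$, the choice $b=\bar\mu$ gives the refined regret $\bar R_T^S$ of Rouyer et al. With a single sufficient arm, $\bar R_T^S=R_T$.

We write $C$ for absolute constants and $C_K$ for constants bounded by a polynomial in $K$. Both may change from line to line.

**Definition 2.1.** An algorithm is *$\varepsilon$-stable* if, for all $\nu\in\mathcal G^K$ and all arms $i,j$ with $\mu_i=\mu_j$,
$$|\mathbb E[N_i(t)]-\mathbb E[N_j(t)]|\le\varepsilon t\qquad\text{for all }t.$$
It is *strongly $\varepsilon$-stable* if, in the same situation,
$$\sum_{t\ge1}\big|\mathbb P[i(t)=i]-\mathbb P[i(t)=j]\big|\le\varepsilon .$$

For $\varepsilon=0$, both notions are Definition 3.1 of Rouyer et al., restricted to $\mathcal G$. Our lower bound assumes the weaker notion, and our algorithm satisfies the stronger one.

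**Remark 2.2.** Stability is more than symmetry under relabelling. Given a constant reward $1/4$ and a Bernoulli$(1/4)$ arm, UCB1 plays the constant arm in round 3 with probability $3/4$. The proof of Theorem 3.3 of Rouyer et al. only compares arms with identical distributions, so it remains valid under mere symmetry. We study the definition as they state it, in terms of equal means.

## 3 A Lower Bound for Stable Algorithms

In this section, we show that an approximately stable algorithm needs a long time before it can favour the best arm.

**Theorem 3.1.** *Let $\nu\in\mathcal G^K$ have a unique best arm, and let $\Delta$ be its smallest positive gap. Suppose that at least $k\ge1$ arms have a gap in $[\Delta,2\Delta]$ and variance proxy $1/2$. If $0<\varepsilon\le e^{-7k}$, every $\varepsilon$-stable algorithm satisfies, for all $T$,*
$$R_T\ \ge\ \frac\Delta8\min\Big\{T,\ \Big\lfloor\frac{\sqrt{k\log(1/\varepsilon)}}{200\,\Delta}\Big\rfloor\Big\}.$$
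*If $\nu$ has a single sufficient arm, the same bound holds for $\bar R_T^S$, and $R^S_T\ge(1-\Delta_*/\Delta)R_T$.*

**Corollary 3.2.** *A $0$-stable algorithm has $\mathbb E[N_i(T)]=T/K$ for all $\nu\in\mathcal G^K$, all $i$ and all $T$.*

The idea is as follows. A gap $d$ can be closed by adding a jump of size $\rho$ with probability $d/\rho$, and this goes unnoticed for about $\rho/d$ plays. For large $\rho$ the modified arm is not in $\mathcal G$, so stability does not apply to it directly. However, expected play counts depend analytically on the reward distributions. This carries the constraint outside $\mathcal G$, up to jumps of size about $\sqrt{\log(1/\varepsilon)}$.

**Lemma 3.3.** *Consider an $\varepsilon$-stable algorithm with $0\le\varepsilon<1$, a problem $\nu\in\mathcal G^K$, and arms $i\ne j$ such that $\nu_i$ has proxy $1/2$. Let $d=|\mu_j-\mu_i|$. For all $T\ge1$ and $x\in(0,5]$,*
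$$\frac{|\mathbb E[N_j(T)-N_i(T)]|}{T}\le 24\,d\sqrt x\;\mathbb E[N_i(T)]+\varepsilon^{x/8}\,e^{34\,dT\sqrt x}.$$

*Proof.* We assume $\mu_j\ge\mu_i$; otherwise, reverse the sign of the jumps below. We also assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by a limit.

*Step 1: a family of ties.* For complex $z$ with $\operatorname{Re}z\ge0$, let
$$w_0(z)=1-e^{-4z},\qquad w_r(z)=e^{-4^rz}-e^{-4^{r+1}z}\quad(r\ge1).$$
Then $|w_r(z)|\le\min\{2,4^{r+1}|z|\}$. Splitting the sum at $2^r=(2|z|)^{-1/2}$ gives
$$\sum_{r\ge0}2^{-r}|w_r(z)|\le12\sqrt{|z|}.\tag{1}$$
Let $\nu_i^{(r)}$ be $\nu_i$ shifted by $2^r$, and define the complex measure
$$P_z=\nu_i+d\sum_{r\ge0}2^{-r}w_r(z)\big(\nu_i^{(r)}-\nu_i\big).$$
We have $P_0=\nu_i$. By (1), the total variation norm of $P_z$ is at most $1+24d\sqrt{|z|}$.

For real $z>0$, the $w_r(z)$ are nonnegative and sum to one. Then $P_z$ is the law of $X+J$, where $X\sim\nu_i$ and the independent jump $J$ equals $2^r$ with probability $d2^{-r}w_r(z)$ for each $r$, and is zero otherwise. Since $\mathbb EJ=d$, the mean of $P_z$ is $\mu_j$.

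*Step 2: $P_z\in\mathcal G$ for real $z\ge5$.* The law of $J-d$ is a mixture, with weights $w_r(z)$, of the centred variables $Y_r=2^rB_r-d$, where $B_r$ is Bernoulli$(d2^{-r})$. Hoeffding's lemma gives $\mathbb Ee^{sY_0}\le e^{s^2/8}$. Since $|Y_r|\le2^r$, convexity gives $\mathbb Ee^{sY_r}\le\cosh(2^rs)$.

For $r\ge1$ we have $w_r(z)\le e^{-5\cdot4^r}$, so Proposition A.1(i) yields
$$\mathbb Ee^{s(J-d)}\le1+\big(e^{s^2/8}-1\big)\Big(1+\sum_{r\ge1}e^{-4^r}\Big)\le2e^{s^2/8}-1\le e^{s^2/4}.$$
Thus $J$ has proxy $1/2$, and $X+J$ has proxy $1$.

*Step 3: analytic continuation.* Draw all rewards in advance. Let $f\in[-1,1]$ be the expectation of $(N_j(T)-N_i(T))/T$ over the other arms and the algorithm's randomness, as a function of the first $T$ rewards of arm $i$. Put
$$G(z)=\int f\,dP_z^{\otimes T}.$$
The series defining $P_z$ converges uniformly in total variation. Hence $G$ is continuous on $\operatorname{Re}z\ge0$ and holomorphic inside, and $|G(z)|\le e^{24dT\sqrt{|z|}}$. By Step 2 and stability, $|G(z)|\le\varepsilon$ for real $z\ge5$.

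On this half-plane $\operatorname{Re}\sqrt z\ge\sqrt{|z|/2}$. So $H(z)=G(z)e^{-34dT\sqrt z}$ satisfies $|H|\le1$ everywhere and $|H|\le\varepsilon$ on $[5,\infty)$.

The map $\zeta\mapsto5\sin\zeta$ sends the strip $0\le\operatorname{Re}\zeta\le\pi/2$ into the half-plane, its interior into the interior, and its right edge into $[5,\infty)$. Proposition A.1(iii) gives $|H(5\sin u)|\le\varepsilon^{2u/\pi}$ for $u\in[0,\pi/2]$. Taking $u=\arcsin(x/5)\ge x/5$, we obtain
$$|G(x)|\le\varepsilon^{x/8}e^{34dT\sqrt x}.\tag{2}$$

*Step 4: back to $\nu$.* Couple the runs with $\nu_i$ and $P_x$ by adding independent jumps to the rewards of arm $i$. The runs agree until a nonzero jump is observed. By (1), this happens within $T$ rounds with probability at most $12d\sqrt x\,\mathbb E[N_i(T)]$. Therefore
$$|G(0)-G(x)|\le24d\sqrt x\,\mathbb E[N_i(T)].$$
Together with (2), this proves the lemma. □

*Proof of Theorem 3.1.* Let $L=\log(1/\varepsilon)$ and let $j$ be the best arm. As $R_T$ is nondecreasing, it suffices to prove $R_T\ge T\Delta/8$ for $T\le\sqrt{kL}/(200\Delta)$. This is clear if $\mathbb E[N_j(T)]\le7T/8$.

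Otherwise, apply Lemma 3.3 to each of the $k$ arms $i$, with $x=32k/L\le5$. The left-hand side exceeds $3/4$. The last term is at most
$$\exp\Big(-4k+\tfrac{68\sqrt{32}}{200}\,k\Big)\le e^{-2k}<\tfrac14 .$$
Hence $\Delta_i\mathbb E[N_i(T)]\ge1/(48\sqrt x)$. Summing over the $k$ arms gives $R_T\ge\sqrt{kL}/272\ge T\Delta/8$.

With a single sufficient arm, $\bar R^S_T=R_T$, and $\widetilde\Delta_i/\Delta_i\ge1-\Delta_*/\Delta$ for every insufficient arm. □

*Proof of Corollary 3.2.* Fix $\nu$, $T$ and $i\neq j$. Let $F(P)$ be the value of $\mathbb E[N_j(T)-N_i(T)]$ when $\nu_i$ is replaced by $P$. Letting $x\to0$ in Lemma 3.3 shows that $F(P)=0$ whenever $P\in\mathcal G$ has proxy $1/2$.

Let $Q$ be supported on $[\frac12-M,\frac12+M]$, and put $Q_\alpha=(1-\alpha)\delta_{1/2}+\alpha Q$. For independent $X,X'\sim Q_\alpha$, Jensen's inequality and Proposition A.1(i) give
$$\mathbb Ee^{s(X-\mathbb EX)}\le\mathbb E\cosh\big(s(X-X')\big)\le1+2\alpha e^{16M^2}\big(e^{s^2/8}-1\big).$$
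So for all small $\alpha$, the law $Q_\alpha$ has proxy $1/2$ and mean in $[0,1]$, and $F(Q_\alpha)=0$. Since $F(Q_\alpha)$ is a polynomial in $\alpha$, it follows that $F(Q)=0$. Finally, $F$ is continuous in total variation and boundedly supported laws are dense, so $F(\nu_i)=0$. □

## 4 A Matching Upper Bound

We now turn an arbitrary algorithm into a strongly $\varepsilon$-stable one. The construction allows tied arms to be separated by mistake much more often than with probability $\varepsilon$. It compensates for these mistakes on the runs where they do not occur.

### 4.1 Testing for Ties

The first ingredient is a sequential test whose output is almost unbiased when the two arms are tied.

**Lemma 4.1.** *Let $\theta,\delta\in(0,1/2]$. There is a randomized test that reads two new rewards from each of two arms in $\mathcal G$ at every step, and outputs $y(n)$ after step $n$, with the following properties.*

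*(a) $y(0)=0$, and $|y(n)|\le\theta$ before a stopping time $\tau$. For $n\ge\tau$, $y(n)=1$.*

*(b) If the two means are equal, then $\sum_{n\ge0}|\mathbb E[y(n)]|\le\delta$.*

*(c) If they differ by $d>0$, then*
$$\mathbb E[\tau]\le\frac C{\theta^2}\Big(\frac{\sqrt{\log(1/(\theta\delta))}}{d}+\frac{\log\log(16/d)}{d^2}\Big).$$

### 4.2 Stabilizing an Algorithm

Let $E$ be the set of unordered pairs of arms, and let $\theta=1/(2K^3)$. For a graph $H\subseteq E$ and an arm $a$, let $u^a(H)$ be the uniform distribution on the connected component of $a$ in $H$.

Given test outputs $y\in([-\theta,\theta]\cup\{1\})^E$, let $H(y)=\{e:y_e\ne1\}$ be the graph of pairs not yet separated. Let $\mathcal C^a(y)$ be the component of $a$ in $H(y)$. Define
$$p^a(y)=\sum_{H\subseteq E}\ \prod_{e\in H}(1-y_e)\prod_{e\notin H}y_e\ \ u^a(H).\tag{3}$$
Some weights in (3) may be negative, and these provide the compensation. Lemma B.1 shows that $p^a(y)$ is nevertheless a probability vector on $\mathcal C^a(y)$, with entries at least $1/(2K)$ there.

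> **Algorithm 1:** `stabilize`
>
> **Input:** a base algorithm $\mathcal A$ and $\varepsilon\in(0,1]$.
>
> Set $m=4K^2$, $\theta=1/(2K^3)$ and $\delta=\varepsilon/(4K^3)$. For every arm $a$ and pair $e$, start a separate test from Lemma 4.1 on the arms of $e$. Denote its current output by $y^a_e$.
>
> **For** each block of $m$ rounds:
>
> 1. Let $a$ be the arm requested by $\mathcal A$. Put $\mathcal C=\mathcal C^a(y^a)$ and $p=p^a(y^a)$.
> 2. Form a list of $2K$ copies of each arm in $\mathcal C$. Add $m-2K|\mathcal C|$ independent draws from the distribution on $\mathcal C$ proportional to $mp_i-2K$. Play the list in uniformly random order.
> 3. Advance every test $(a,e)$ with $e\subseteq\mathcal C$ by one step, and pass one reward of arm $a$ to $\mathcal A$. For this, use distinct rewards of the prescribed copies, assigned before they are observed. Discard all other rewards.

**Theorem 4.2.** *For every $\mathcal A$ and $\varepsilon\in(0,1]$, Algorithm 1 is strongly $\varepsilon$-stable. For all $\nu\in\mathcal G^K$, $b\in[0,1]$ and $T$, with $g_i=(b-\mu_i)_+$, its regret satisfies*
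$$R_T^b\le8K^2R_T^b(\mathcal A)+C_K\sum_{i:g_i>0}\Big(\sqrt{\log(2/\varepsilon)}+\frac{\log\log(16/g_i)}{g_i}\Big).$$

**Corollary 4.3.** *For every $S\in(0,1)$ and $\varepsilon\in(0,1]$, there is a strongly $\varepsilon$-stable algorithm with $\sup_TR_T^S<\infty$ on every realizable $\nu\in\mathcal G^K$. If no mean equals $S$, then for all $T$,*
$$\bar R_T^S\le C_K\sum_{i:\widetilde\Delta_i>0}\Big(\sqrt{\log(2/\varepsilon)}+\frac{\log(2/\Delta_*)}{\Delta_i}+\frac{\log\log(16/(\bar\mu-\mu_i))}{\bar\mu-\mu_i}\Big).$$
*With a single sufficient arm, the last term can be dropped.*

Now fix a problem with a single sufficient arm and proxies $1/2$. By Theorem 3.1 and Corollary 4.3, the smallest achievable value of $\sup_T\bar R_T^S$ is
$$\Theta\big(\sqrt{\log(1/\varepsilon)}\big)\qquad\text{as }\varepsilon\to0,$$
under either notion of stability. The implied constants depend only on $K$. The proofs for this section are in Appendix B.

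## 5 Discussion

For sub-Gaussian rewards, exact stability is incompatible with learning. Approximate stability is compatible with time-independent satisficing regret, at an additive price of order $\sqrt{\log(1/\varepsilon)}$ for fixed $K$.

The dependence on $K$ remains open. For equal gaps and small $\varepsilon$, Theorem 3.1 forces a factor $\sqrt K$, while our upper bound has a polynomial of high degree. We have not shown tightness with several sufficient arms, or for arms whose smallest proxy lies in $(1/2,1]$. We have also made no attempt at computational efficiency.

## A Useful Results

**Proposition A.1.**

*(i) For real $\rho$ and $s$, $\ \cosh(\rho s)-1\le e^{4\rho^2}(e^{s^2/8}-1)$.*

*(ii) If $D$ is centred with proxy $2$ and $c\ge4$, then $\mathbb E(|D|-c)_+\le e^{-c^2/4}$.*

*(iii) Let $h$ be continuous with $|h|\le1$ on the strip $0\le\operatorname{Re}\zeta\le\pi/2$, and holomorphic inside. If $|h|\le\varepsilon$ on the right edge, then $|h(u)|\le\varepsilon^{2u/\pi}$ for $u\in[0,\pi/2]$.*

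*Proof.* For (i), the inequality $(2n)!\ge2^n(n!)^2$ gives
$$\frac{(\rho s)^{2n}}{(2n)!}\le\frac{(4\rho^2)^n}{n!}\cdot\frac{(s^2/8)^n}{n!}.$$
Bound the first factor by $e^{4\rho^2}$ and sum over $n\ge1$. For (ii), the expectation is at most $\int_c^\infty2e^{-x^2/4}dx\le\frac4ce^{-c^2/4}$. Part (iii) is Hadamard's three-lines theorem. □

## B Analysis of the `stabilize` Algorithm

Besides Lemma 4.1, we need two lemmas. The first describes the allocation (3).

**Lemma B.1.** *Let $y\in([-\theta,\theta]\cup\{1\})^E$ with $\theta=1/(2K^3)$.*

*(a) $p^a(y)$ is a probability vector supported on $\mathcal C^a(y)$, with entries at least $1/(2K)$ there. It depends only on $\mathcal C^a(y)$ and on the $y_e$ with $e\subseteq\mathcal C^a(y)$.*

*(b) If $y$ is random with independent coordinates, then $|\mathbb E[p_i^a(y)-p_j^a(y)]|\le|\mathbb E[y_{ij}]|$ for all $i\neq j$.*

The second supplies a base algorithm. Its bound is of the type sought by Rouyer et al. for `uncertain-UCB`. We claim no novelty for it and include a proof for completeness.

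**Lemma B.2.** *For each $S$ there is an algorithm such that, on every realizable $\nu\in\mathcal G^K$, every insufficient arm satisfies $\sup_T\mathbb E[N_i(T)]\le C\log(2/\Delta_*)/\Delta_i^2$.*

*Proof of Theorem 4.2.* The use of each reward is fixed before it is observed. We may therefore give $\mathcal A$ and every test $(a,e)$ their own independent reward sequences and random seeds.

This defines the output $y_e^a(n)$ for every $n$, whether or not the test is actually advanced that far. These processes are mutually independent. They are also independent of the sequence of requests, which is distributed as a run of $\mathcal A$ on $\nu$.

*The allocation in use.* We claim that the $(n+1)$-th request of $a$ uses the vector $p^a(y^a(n))$ and the component $\mathcal C_n=\mathcal C^a(y^a(n))$. This is clear for $n=0$. By Lemma 4.1(a), the sets $\mathcal C_n$ are nonincreasing.

If the claim holds for the first $n$ requests, all tests inside $\mathcal C_{n-1}$ have been advanced exactly $n$ times. All tests joining $\mathcal C_{n-1}$ to its complement have already output $1$. The claim for the next request then follows from Lemma B.1(a).

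*Stability.* The list in Step 2 contains arm $i$ an expected $mp_i$ times. Given the history before the block, each round of the block therefore has distribution $p$.

Let $\mu_i=\mu_j$, and condition on the request sequence. Each pair $(a,n)$ governs at most one block, so Lemmas B.1(b) and 4.1(b) give
$$\sum_{t\ge1}\big|\mathbb P[i(t)=i]-\mathbb P[i(t)=j]\big|\le m\sum_a\sum_{n\ge0}\big|\mathbb E[y^a_{ij}(n)]\big|\le mK\delta=\varepsilon .$$

*Regret.* Consider a play of arm $i$ in a block with request $a$. Plays with $g_i\le2g_a$ cost at most $2mg_a$ per block. At most $T$ blocks have begun by round $T$, so these plays contribute at most $8K^2R_T^b(\mathcal A)$.

If $g_i>2g_a$, then $\mu_a-\mu_i\ge g_i-g_a\ge g_i/2$. So two consecutive means in $[\mu_i,\mu_a]$ differ by at least $g_i/(2K)$. Splitting the arms at that point separates $a$ from $i$, and each crossing pair has means at least $g_i/(2K)$ apart.

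Let $\tau_e^a$ be the stopping time of test $(a,e)$. Once $n\ge\tau^a_e$ for all crossing pairs $e$, arm $i$ lies outside $\mathcal C_n$. It is therefore played in at most $\sum_{e\text{ crossing}}\tau_e^a$ blocks with request $a$.

There are at most $K^2$ crossing pairs and $K$ choices of $a$. By Lemma 4.1(c), these plays of arm $i$ cost at most
$$g_i\,mK^3\,\frac C{\theta^2}\Big(\frac{K\sqrt{\log(8K^6/\varepsilon)}}{g_i}+\frac{K^2\log\log(32K/g_i)}{g_i^2}\Big)\le C_K\Big(\sqrt{\log(2/\varepsilon)}+\frac{\log\log(16/g_i)}{g_i}\Big).$$
Summing over $i$ finishes the proof. □

*Proof of Corollary 4.3.* Apply Theorem 4.2 to the algorithm of Lemma B.2, first with $b=S$ and then with $b=\bar\mu$, using $\bar\mu-\mu_i\le\Delta_i$. With a single sufficient arm, $\bar\mu-\mu_i=\Delta_i\ge\Delta_*$, so the last term is at most a constant times the second. □

### B.1 Proofs of the Lemmas

#### B.1.1 Properties of the Allocation

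*Proof of Lemma B.1.* The weights in (3) sum to one, and they vanish unless $H\subseteq H(y)$. For such $H$, the component of $a$ lies in $\mathcal C^a(y)$ and is determined by the edges of $H$ inside $\mathcal C^a(y)$. Summing out the other edges proves the claims about support and dependence.

Any graph $H\subsetneq H(y)$ omits some edge of $H(y)$, and $|1-y_e|+|y_e|\le1+2\theta$ for every $e$. So these graphs have total absolute weight at most
$$|E|\,\theta\,(1+2\theta)^{|E|}\le\frac1{4K}\,e^{1/(2K)}\le\frac1{2K}.$$
Each entry of $p^a(y)$ is thus within $1/(2K)$ of the corresponding entry of $u^a(H(y))$. This proves (a).

If $y_{ij}=0$, every graph with nonzero weight contains the edge $ij$, so $p_i^a=p_j^a$. Since (3) is affine in $y_{ij}$,
$$p_i^a(y)-p_j^a(y)=y_{ij}\,\big(p_i^a(y')-p_j^a(y')\big),$$
where $y'$ is $y$ with coordinate $ij$ set to $1$. The second factor is independent of $y_{ij}$, and it lies in $[-1,1]$ by (a). This proves (b). □

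#### B.1.2 Constructing the Tie Test

*Proof of Lemma 4.1.* Each step supplies two independent differences between rewards of the two arms, each with proxy $2$. The first ones form the main stream $D_1,D_2,\dots$, and the second ones form an auxiliary stream. Put $\theta_0=\theta/16$ and $\lambda=C_0\sqrt{\log(1/(\theta\delta))}$, where $C_0\ge4$ is a large absolute constant.

*The wealth process.* Let $\widetilde D_n$ be $D_n$ clipped to $[-c_n,c_n]$, where $c_n=\lambda+n^{1/4}$. For integers $r\ge0$, set
$$\eta_{r,n}=\frac1{2(2^r\lambda+n^{1/4})},\qquad v_r=\frac{\theta_0}{2(r+1)(r+2)},$$
and define
$$V_n=\sum_{r\ge0}v_r\Big(\prod_{l\le n}(1+\eta_{r,l}\widetilde D_l)+\prod_{l\le n}(1-\eta_{r,l}\widetilde D_l)\Big).$$
Then $V_0=\theta_0$ and $V_n/V_{n-1}\in[1/2,3/2]$.

Start from $W_0=\theta_0$. If $W_{n-1}=1$, put $W_n=1$. Otherwise compute $W'=W_{n-1}V_n/V_{n-1}$ and proceed as follows.

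- If $W'<\theta$, put $W_n=W'$.
- If $W'\ge\theta$, hold a lottery. Put $W_n=1$ with probability $W'/(2-W')$, and $W_n=W'/2$ otherwise.

The lottery has mean $W'$ and is won with probability at least $\theta/2$. Let $\tau$ be the first $n$ with $W_n=1$. By induction, $0<W_n<\theta$ for $n<\tau$.

*The output.* Clipping leaves a small bias in $W_n$ that need not vanish as $n$ grows. We cancel it with the auxiliary stream. Let $M_0=\lceil\lambda^2/\theta\rceil$. For $n<2M_0^2$, set $U_n=1/(1-\theta_0)$.

For $n\ge2M_0^2$, let $M=\lfloor\sqrt{n/2}\rfloor$, and cut the first $2M^2$ auxiliary differences into $2M$ groups of length $M$. On each group, run a fresh copy of the wealth process, and then draw a Bernoulli variable whose parameter is the final wealth. This gives independent Bernoulli variables with parameter $\pi=\mathbb E[W_M]$.

Extend these to an infinite independent sequence, and let $\Gamma$ be the number of trials needed to see $M$ zeros. Set
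$$U_n=\min\{\Gamma/M,\ 1+\theta\},$$
which is determined by the first $2M$ trials. In both cases $U_n\in[1,1+\theta]$, and $U_n$ is independent of $W_n$. The test outputs
$$y(n)=1-(1-W_n)U_n .$$
Property (a) is immediate.

*Proof of (b).* Suppose the means are equal, and put $\beta=e^{-\lambda^2/4}$. By Proposition A.1(ii), $|\mathbb E\widetilde D_n|\le\beta e^{-\sqrt n/4}$. The ratio $V_n/V_{n-1}$ equals $1+\xi_n\widetilde D_n$ for a predictable $\xi_n\in[-1,1]$, and the lotteries are fair. Hence
$$|\mathbb EW_n-\mathbb EW_{n-1}|\le\beta e^{-\sqrt n/4},\qquad|\mathbb EW_n-\theta_0|\le32\beta\le\theta/16,\tag{4}$$
where the last inequality holds for large $C_0$. For $n<2M_0^2$, this gives $|\mathbb E[y(n)]|\le64\beta$.

For $n\ge2M_0^2$, (4) gives $\pi\le\theta/8$. The variable $\Gamma-M$ is a sum of $M$ independent geometric variables, so
$$\mathbb E\Gamma=\frac M{1-\pi},\qquad\mathbb E2^{\Gamma-M}=\Big(\frac{1-\pi}{1-2\pi}\Big)^M\le e^{\theta M/4}.$$
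Using $x_+\le2^x$, we get
$$0\le\frac1{1-\pi}-\mathbb EU_n\le\mathbb E(\Gamma-M-\theta M)_+\le2^{-\theta M}e^{\theta M/4}\le e^{-\theta M/3}\le\beta e^{-\theta M/12}.$$
The last step uses $\theta M\ge\lambda^2$. By independence,
$$\mathbb E[y(n)]=1-(1-\pi)\mathbb EU_n+(\mathbb EW_n-\pi)\mathbb EU_n .$$
With (4), this yields
$$|\mathbb E[y(n)]|\le\beta e^{-\theta M/12}+2\beta\sum_{l>M}e^{-\sqrt l/4}.$$
Each value of $M$ occurs for at most $6M$ values of $n$. Summing over both ranges of $n$ gives
$$\sum_n|\mathbb E[y(n)]|\le C\lambda^4\theta^{-2}e^{-\lambda^2/4},$$
which is at most $\delta$ for large $C_0$.

*Proof of (c).* By symmetry, assume $\mathbb ED_n=d\in(0,1]$. Let $r\ge0$ be the least integer with $2^r\lambda\ge6/d$. Write $\eta_l=\eta_{r,l}$, so that $\eta_l\le d/12$.

We have $\mathbb E\widetilde D_l^2\le3$. Proposition A.1(ii), applied to $D_l-d$ at level $c_l-1$, gives $\mathbb E\widetilde D_l\ge d-e^{-\sqrt l/4}$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,
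$$\mathbb E\frac1{1+\eta_l\widetilde D_l}\le\exp\Big(-\frac{\eta_ld}2+\frac{e^{-\sqrt l/4}}{12}\Big).$$
Keeping only this product in $V_n$, and using that $\eta_l$ decreases, we obtain
$$u_n:=\mathbb E[1/V_n]\le\frac{e^3}{v_r}\,e^{-dn\eta_n/2}.$$

If $\tau>n$ and $\Lambda$ lotteries have been lost, then $2^{-\Lambda}V_n=W_n<1$. So for every integer $j\ge0$, the event $\tau>n$ implies that either the first $j$ lotteries were held and lost, or $V_n<2^j$. Thus
$$\mathbb P[\tau>n]\le e^{-\theta j/2}+2^ju_n .$$
For $u_n\le1$, the choice $j=\lfloor\log(1/u_n)\rfloor$ gives $\mathbb P[\tau>n]\le3u_n^{\theta/2}$. For $u_n>1$ this bound is trivial.

Since $(e^3/v_r)^{\theta/2}\le C(r+2)$ and $n\eta_n\ge\frac14\min\{n/(2^r\lambda),\,n^{3/4}\}$, we have
$$\mathbb P[\tau>n]\le C(r+2)\Big(e^{-\theta dn/(2^{r+4}\lambda)}+e^{-\theta dn^{3/4}/16}\Big).$$
Summing the minimum of this bound and $1$ over $n$ gives
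$$\mathbb E[\tau]\le C\,\frac{2^r\lambda\log(r+2)}{\theta d}+C\,\frac{r+2}{(\theta d)^{4/3}}.$$

In all cases $r+2\le C\log(2/d)$, so the second term is at most $C/(\theta d)^2$. If $r=0$, the first term is at most $C\lambda/(\theta d)$. If $r\ge1$, then $2^r\lambda\le12/d$, and the first term is at most $C\log\log(16/d)/(\theta d^2)$. This proves (c). □

#### B.1.3 The Base Algorithm

*Proof of Lemma B.2.* Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$. For $r\ge1$, define
$$\sigma_i(r)=\inf\Big\{n\ge1:\ \hat\mu_{i,n}+\sqrt{2\log(8^rn^2)/n}<S+2^{-r}\Big\},$$
which is nondecreasing in $r$ and may be infinite. At level $r=1,2,\dots$, the algorithm visits the arms in order and plays arm $i$ until it has been played $\sigma_i(r)$ times in total.

Let $i^*$ be a best arm and $r_0=\lceil\log_2(2/\Delta_*)\rceil$. For $r\ge r_0$, a union bound over $n$ gives $\mathbb P[\sigma_{i^*}(r)<\infty]\le2\cdot8^{-r}$. Let $\rho$ be the first $r\ge r_0$ with $\sigma_{i^*}(r)=\infty$. Then $\mathbb P[\rho=r]\le2\cdot8^{r_0-r}$.

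The algorithm never passes level $\rho$, so an insufficient arm $i$ is played at most $\sigma_i(\rho)$ times. Moreover, $\rho$ is independent of the rewards of arm $i$.

For $r\ge r_0$, put $g=\widetilde\Delta_i+2^{-r}$. Then $g\ge2^{-r}$ and $g\ge2^{r_0-r}\Delta_i/4$. For $n\ge Cr/g^2$, the square root in the definition of $\sigma_i(r)$ is at most $g/2$, so $\mathbb P[\sigma_i(r)>n]\le e^{-ng^2/8}$. Hence $\mathbb E[\sigma_i(r)]\le Cr/g^2$, and
$$\sup_T\mathbb E[N_i(T)]\le\frac C{\Delta_i^2}\sum_{r\ge r_0}r\,2^{r_0-r}\le\frac{C\log(2/\Delta_*)}{\Delta_i^2}.\qquad\square$$
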